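# Asymptotic Equivalence of Gaussian Compressive Sensing and Denoising for Dependent Signals and Statistics of Subquadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a random signal $x\in\mathbb R^N$ observed through a proportional number of IID Gaussian measurements, in Gaussian noise of fixed variance. The signal may have any distribution with $\mathsf E\|x\|^4=O(N^2)$. We couple the measurements with an *additive white Gaussian noise* (AWGN) observation of $x$, whose signal-to-noise ratio (SNR) may depend on $x$ and nearly minimizes an explicit potential. Up to $o(N)$ nats, the AWGN observation adds nothing to the measurements, and no statistic of the measurements and the matrix with $o(N^2)$ bits adds anything to the AWGN observation. The order $N^2$ is sharp. It follows that every such estimator is matched by a denoiser, and conversely, for all averages of bounded Lipschitz losses on windows of bounded length. This requires an arbitrarily small increase of the SNR in one direction and of the number of measurements in the other. For Gaussian mixtures with bounded covariances and $o(N)$ label entropy, including block sparse signals with long blocks, neither increase is needed. The proofs do not use the replica method.

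## I. Introduction

In *compressive sensing* (CS) [1], [2], a structured vector $x\in\mathbb R^N$ is to be estimated from

$$y=Ax+n\in\mathbb R^M, \tag{1}$$

where the matrix $A$ is known and $n$ is noise. For large random matrices, the *decoupling principle* of Tanaka [3] and Guo and Verdú [4] predicts that (1) behaves like an AWGN channel with an increased noise variance. For independent identically distributed (IID) entries, the resulting formulas for the mutual information and the *minimum mean square error* (MMSE) were proved in [5], [6]. Decoupling of individual entries was proved for sparse matrices in [7].

Vehkaperä, Chatterjee and Skoglund [8] asked what remains of this principle when the entries are dependent. For block sparse signals, their replica calculation gives a *family* of AWGN channels, with one noise variance for each sparsity pattern. Predictions for other dependent sources appear in [9], [10], and the mutual information is known for certain multilayer sources [11]. These results concern the values of particular performance measures. They leave open whether the two observation models can replace each other.

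Read literally, they cannot: the pair $(A,y)$ typically carries order $N$ more nats about $x$ than the predicted AWGN channel. Our main result is that this surplus cannot be extracted into $o(N^2)$ bits. For every source with $\mathsf E\|x\|^4=O(N^2)$, the AWGN output can be generated from the measurements with $o(N)$ nats of help. Given that output, every statistic of subquadratic size has only $o(N)$ nats left to tell. An estimate of $x$ takes $O(N\log N)$ bits, so the result covers all estimators of bounded power, including mismatched, non-convex and exponential-time ones. As in [8], the SNR must in general depend on the realization of the signal.

The closest results we know concern iterative algorithms. Approximate message passing produces AWGN observations even with non-separable denoisers [12], and for IID sources first-order methods can do no better than those observations [13]. Theorem 1 below is a counterpart without computational restrictions. To our knowledge its sufficiency statement is new even for IID sources.

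The proof borrows the interpolation bound of [14], the adaptive path of [15], the information increments of [5], Gaussian conditioning [16] and pinning [17]. Splitting a measure into regular pieces is also a familiar device [18]. There are two new steps. We realize the interpolation as a sequence of operations on the data, and we use a linear number of posterior samples to bound the information that a short statistic must lose.

### A. Notation

Entropy $H$, mutual information $I$ and divergence $D$ are in nats. We write $\mathsf{mse}(x\mid W)=\mathsf E\|x-\mathsf E[x\mid W]\|^2/N$. The letter $C$ denotes constants whose values may change from line to line.

## II. System Model

### A. Dependent Sources

The entries of $A$ are IID $\mathcal N(0,1/M)$ and those of $n$ are IID $\mathcal N(0,\sigma^2)$. The variables $x,A,n$ are independent. Put $\beta=N/M$ and $\mathcal Y=(A,y)$. Our only assumption is that, for a constant $B\ge1$,

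$$\beta,\sigma^2\in[1/B,B],\qquad \mathsf E\|x\|^4\le BN^2 . \tag{2}$$

Let $b$ be a standard Brownian motion in $\mathbb R^N$ and let

$$z(s)=sx+b(s).$$

Thus $z(s)/s$ is the output of an AWGN channel with SNR $s$, and it is sufficient for the path up to time $s$. We call $z$ *fresh* if $b$ is independent of all other variables. For fresh $z$, the I-MMSE relation [19] states that

$$\frac{d}{ds}I(x;z(s)\mid W)=\frac N2\,\mathsf{mse}(x\mid W,z(s)). \tag{3}$$

For each realization $x$, define the *potential*

$$F_x(s)=I_x(s)+\psi(s),\qquad F_x^*=\inf_{s>0}F_x(s),$$

where

$$I_x(s)=\frac1N D\big(P_{z(s)\mid x}\,\|\,P_{z(s)}\big),\qquad \psi(s)=\frac{s\sigma^2-1-\log (s\sigma^2)}{2\beta}.$$

The function $I_x$ is nondecreasing and involves only the denoising problem. If $U$ is a discrete function of $x$ and $s_U$ is determined by $U$, then

$$0\le N\,\mathsf E I_x(s_U)-I(x;z(s_U)\mid U)\le H(U). \tag{4}$$

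Indeed, on $\{U=u\}$ the difference is $D(P_{z(s_u)\mid u}\|P_{z(s_u)})\le-\log P(u)$.

### B. Statistics and Losses

A *statistic* of an observation is a function of that observation and of independent randomness. An estimate with second moment $O(N)$, rounded to $N^{-1}\mathbb Z^N$, is a discrete statistic with entropy $O(N\log N)$.

Fix a partition of $\{1,\dots,N\}$ into windows $S_1,\dots,S_p$ of size at most $q$. A *window loss* is a function

$$\ell(x,T)=\frac1p\sum_{j=1}^p\ell_j(x_{S_j},T),$$

where each $\ell_j(\cdot,T)$ is 1-Lipschitz and bounded in absolute value by one. The dependence on the statistic $T$ is arbitrary.

## III. Main Results

### A. Equivalent AWGN Channel

Given a function $s(x)$, let $\mathcal Z=\big(s(x),z(s(x))\big)$ be the output of the AWGN channel whose SNR is $s(x)$ and is known to the receiver.

**Theorem 1.** *For every $B$ and $\varepsilon>0$ there are $N_0$ and $C_0$ such that the following holds for $N\ge N_0$ and every system satisfying (2). There is a function $s(x)$, with finitely many values in $(0,B+1]$ and entropy at most $\varepsilon N$, such that*

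$$\mathsf E\big[F_x(s(x))-F_x^*\big]\le\varepsilon,\qquad \Big|\tfrac1N I(x;\mathcal Y)-\mathsf EF_x^*\Big|\le\varepsilon . \tag{5}$$

*Moreover, the pairs $(x,\mathcal Y)$ and $(x,\mathcal Z)$ can be coupled, with the same $x$, so that*

$$I(x;\mathcal Z\mid\mathcal Y)\le\varepsilon N \tag{6}$$

*and, for every discrete statistic $T$ of $\mathcal Y$,*

$$I(x;T\mid\mathcal Z)\le\varepsilon N+C_0\frac{H(T)}N . \tag{7}$$

The proof is in the Appendix. It removes the measurements in small batches and replaces each batch by an AWGN observation computed from its residual. The information discarded in this process is about $N\psi(s)$. A separate argument shows that a short statistic must discard that much as well. The formula for the mutual information in (5) is a by-product.

**Remark 1.** The function $s$ may be replaced by any nearby discrete function $s'$ with values in $(0,B+1]$. Extend $z(s)$ to a Brownian path, sampling the rest given $x$ and $z(s)$. By (2) and (3), each of $\mathcal Z,\mathcal Z'$ adds to the other at most

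$$\Gamma=H(s)+H(s')+CN\sqrt{\mathsf E|s-s'|}$$

nats about $x$. The bound on what $\mathcal Z'$ adds also holds given $\mathcal Y$ or $T$. By the chain rule, (6) and (7) hold for $\mathcal Z'$ with an extra term $2\Gamma$.

**Remark 2.** The order $N^2$ in (7) is sharp. Let $T$ be obtained by rounding the entries of $\sqrt M A$ and $y$ to multiples of $\lambda\le1/2$, so that $H(T)\le CN^2\log(1/\lambda)$. Given $T$, draw $A'$ from the law of $A$ restricted to its cell, and $y'$ uniformly from the cell of $y$. Using this as a reference law, Jensen's inequality gives

$$I(x;\mathcal Y\mid T)\le\frac{\mathsf E\|y'-A'x\|^2-M\sigma^2}{2\sigma^2}\le C\lambda N .$$

With (4) and (5), this yields $I(x;T\mid\mathcal Z)\ge N\big(\mathsf E\psi(s(x))-3\varepsilon-C\lambda\big)$. The right side is of order $N$ already for an IID Gaussian source.

### B. Performance of Arbitrary Estimators

The information bounds imply that estimators can be transferred between the two models.

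**Theorem 2.** *For every $B$, $q$ and $\varepsilon>0$ there are $N_0$ and $c>0$ such that, for $N\ge N_0$, every system satisfying (2) admits a function $s(x)$ that satisfies (5) and has the following properties, for any partition into windows of size at most $q$.*

*(a) For every discrete statistic $T$ of $\mathcal Y$ with $H(T)\le cN^2$, there is a statistic $\tilde T$ of $\big(s(x),z(s(x)+\varepsilon)\big)$ with the same law as $T$, such that for all window losses*

$$|\mathsf E\ell(x,T)-\mathsf E\ell(x,\tilde T)|\le\varepsilon . \tag{8}$$

*(b) For every statistic $T$ of $\mathcal Z$, there is a statistic $\tilde T$ of $\mathcal Y$ and $\lceil\varepsilon M\rceil$ further measurements, with values in the same set as $T$, such that (8) holds for all window losses.*

We first show that a genie with little information can be dispensed with.

**Lemma 1.** *For every $q$ and $h,\varepsilon>0$ there is $\iota>0$ with the following property. If $I(x;V\mid W)\le\iota N$, then there is a statistic $\tilde V$ of $W$ and a fresh $z(h)$ that has the law of $V$ and satisfies $|\mathsf E\ell(x,V)-\mathsf E\ell(x,\tilde V)|\le5\varepsilon$ for all window losses.*

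*Proof.* Let $z_j$ be the restriction of $z(h)/h$ to $S_j$. We have $I(V;z(h)\mid W)\le\iota N$. Expand this quantity by the chain rule in a uniformly random order of the windows, and consider the first $\lceil\varepsilon p\rceil$ terms. We obtain a set $K$ with $|K|<\varepsilon p$ such that, for $W'=(W,(z_j)_{j\in K})$,

$$\frac1{p-|K|}\sum_{j\notin K}I(V;z_j\mid W')\le\frac{\iota q}{\varepsilon}.$$

Draw $\tilde V$ from the conditional law of $V$ given $W'$.

In each dimension up to $q$, choose a kernel $\phi$ with integral one, a smooth compactly supported Fourier transform, and $\int\|w\||\phi(w)|\,dw\le\varepsilon$. Dividing its Fourier transform by that of $\mathcal N(0,I/h)$ gives an integrable kernel $\phi'$. Then $f_j(\cdot,v)=\ell_j(\cdot,v)*\phi'$ is bounded by a constant $C(q,h,\varepsilon)$, and

$$\big|\mathsf E[f_j(z_j,v)\mid x]-\ell_j(x_{S_j},v)\big|\le\varepsilon .$$

For $j\notin K$, the noise in $z_j$ is independent of $(x,V,\tilde V)$. Pinsker's inequality gives

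$$|\mathsf Ef_j(z_j,V)-\mathsf Ef_j(z_j,\tilde V)|\le C\sqrt{2I(V;z_j\mid W')} .$$

The windows in $K$ contribute at most $2\varepsilon$. The total error is therefore at most $4\varepsilon+C\sqrt{2\iota q/\varepsilon}$. ∎

**Lemma 2.** *For every $B$ and $\varepsilon>0$ there is $h>0$ such that, for large $N$, a statistic of $m=\lceil\varepsilon M\rceil$ measurements has a joint law with $x$ within total variation $\varepsilon$ of that of $z(h)$.*

*Proof.* Call the measurements $(G,y')$ and put $\tau=\sigma^2+\|x\|^2/M$. Given $x$ and $y'$, the vector $(M/m)G^{\mathsf T}y'$ is Gaussian, with mean and covariance

$$\frac{\|y'\|^2}{m\tau}\,x,\qquad w\Big(I-\frac{xx^{\mathsf T}}{M\tau}\Big),\qquad\text{where } w=\frac{M\|y'\|^2}{m^2}.$$

Outside an event of probability $\varepsilon/2$, both $\|x\|^2/N$ and $w$ are at most a constant $C(B,\varepsilon)$. Add independent white Gaussian noise of variance $(1/h-w)_+$. For small $h$, off the exceptional event, the divergence from $\mathcal N(x,I/h)$ is at most

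$$\frac h2\Big(\frac{\|y'\|^2}{m\tau}-1\Big)^2\|x\|^2+(hw)^2 .$$

Given $x$, the variable $\|y'\|^2/\tau$ is chi-square with $m$ degrees of freedom. So this bound contributes $O(h)$ in expectation, and Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.* Take $h\le\varepsilon$ from Lemma 2 and $\iota$ from Lemma 1, both with tolerance $\varepsilon/7$. Apply Theorem 1 with tolerance $\min(\varepsilon,\iota/2)$ and put $c=\iota/(2C_0)$.

For (a), inequality (7) allows us to use Lemma 1 with $W=\mathcal Z$ and $V=T$. The pair consisting of $\mathcal Z$ and a fresh $z(h)$ can be generated from $\big(s(x),z(s(x)+\varepsilon)\big)$. For (b), inequality (6) allows us to use Lemma 1 with $W=\mathcal Y$ and $V=T$. Lemma 2 then supplies $z(h)$ from the further measurements. ∎

**Remark 3.** Since $T$ and $\tilde T$ take values in the same set, Theorem 2 also transfers fixed-rate encoders. Quantized CS with a decoder that does not know $A$ is thereby compared with remote source coding over the AWGN channel, for every source satisfying (2) and every window loss. See [20] for quantized CS of IID sources under squared error.

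### C. Block Sparse Signals

Let $u$ be a random label with $H(u)=o(N)$. Given $u$, let $x\sim\mathcal N(0,\Sigma_u)$ with $\Sigma_u\preceq BI$. In [8], $u$ is the set of active blocks and $\Sigma_u$ is diagonal. Let $\xi_u^2$ be the positive solution of the Tse–Hanly equation [21]

$$\xi^2=\sigma^2+\frac\beta N\operatorname{tr}\big[\xi^2\Sigma_u(\xi^2I+\Sigma_u)^{-1}\big], \tag{9}$$

and let $z=x+\xi_u\eta$ with $\eta$ standard Gaussian.

**Corollary 1.** *For such sources, as $N\to\infty$ with $\beta,\sigma^2\in[1/B,B]$:*

*(a) Every discrete statistic of $\mathcal Y$ with entropy $o(N^2)$ is matched by a statistic of $(u,z)$. The expected losses differ by $o(1)$, uniformly over all losses that are $N^{-1/2}$-Lipschitz in $x$.*

*(b) For fixed $q$, every statistic of $(u,z)$ is matched up to $o(1)$, for all window losses, by a statistic of $\mathcal Y$ alone.*

*Proof.* For a single component with covariance $\Sigma$,

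$$2N I_x(s)=\log\det(I+s\Sigma)+s\,x^{\mathsf T}(I+s\Sigma)^{-1}x-\operatorname{tr}\big[s\Sigma(I+s\Sigma)^{-1}\big].$$

The sum of the last two terms has mean zero and variance $O(N)$. By monotonicity of $I_x$, it follows that $F_x$ is uniformly close on $(0,B+1]$, in mean, to

$$F(s)=\frac1{2N}\log\det(I+s\Sigma)+\psi(s).$$

The function $sF'(s)$ increases with slope at least $\sigma^2/(2\beta)$, and its zero is $1/\xi^2$. Thus (5) gives $\mathsf E|s(x)-1/\xi^2|\le C\sqrt\varepsilon$ for large $N$. Apply Theorem 1 and Remark 1 to each component, and let $\varepsilon$ decrease slowly. Since $H(u)=o(N)$,

$$I(x;u,z\mid\mathcal Y)=o(N),\qquad I(x;T\mid u,z)=o(N)\quad\text{when } H(T)=o(N^2). \tag{10}$$

Talagrand's inequality [22] states that $W_2^2(\nu,\mu)\le2B\,D(\nu\|\mu)$ for a Gaussian $\mu$ with covariance at most $BI$. Here $W_2$ is the quadratic Wasserstein distance. The law of $x$ given $(u,z)$ is such a Gaussian. Drawing $\tilde T$ from the law of $T$ given $(u,z)$ therefore changes the expected loss by at most $\sqrt{2B\,I(x;T\mid u,z)/N}$. This proves (a).

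For (b), the first $\lfloor M/(1+\varepsilon)\rfloor$ measurements form, after rescaling, a system of the same kind. Its AWGN output $z'$ has SNR within $C\varepsilon$ of that of $z$. Window losses are $\sqrt{q/N}$-Lipschitz. By (3) and Talagrand's inequality, a statistic of $(u,z)$ is matched within $C\sqrt\varepsilon$ by one of $(u,z')$. Apply (10) to the smaller system, then Lemma 1, and then Lemma 2 with the unused measurements. Finally let $\varepsilon\to0$. ∎

The entries of $x$ have bounded fourth moments, so the squared error may be truncated to a multiple of a window loss. Hence the MMSE is $\mathsf E(\xi_u^2-\sigma^2)/\beta+o(1)$, as predicted in [8]. More generally, knowledge of the sparsity pattern does not improve any window loss in the limit.

## IV. Conclusions

For Gaussian matrices and sources satisfying (2), CS and denoising agree up to $o(N)$ nats on every statistic with $o(N^2)$ bits. This gives a meaning to the equivalent AWGN channel that depends neither on independence of the entries nor on a particular estimator.

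The equivalence is informational. The conversion uses posterior means and need not be efficient, and we do not claim closeness in total variation. Extensions to nonlinear measurements and to structured matrices are not treated here.

## Appendix: Proof of Theorem 1

Until subsection F, the source is supported on the ball $\|x\|^2\le B_1N$, and constants $C$ depend only on $B$ and $B_1$. Fix a small $\varepsilon>0$ and put

$$L=\lceil\varepsilon^{-4}\rceil,\qquad m_j=\lfloor M(1-j/L)\rfloor,\quad j=0,\dots,L.$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$. They may depend on $\varepsilon$, but are uniform in the source.

Let $\mathcal D(m,s)$ consist of the first $m$ measurements, their rows, and a fresh $z(s)$. Define

$$J(m,s)=\tfrac1NI(x;\mathcal D(m,s)),\qquad e(m,s)=\tfrac1N\|x-\mathsf E[x\mid\mathcal D(m,s)]\|^2,$$

$$\mathsf{mse}(m,s)=\mathsf Ee(m,s),\qquad \theta(m,s)=\frac1{\sigma^2+\beta\,\mathsf{mse}(m,s)} .$$

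The function $\mathsf{mse}$ is nonincreasing in both arguments and is at most $B_1$. Hence $1/C\le\theta\le\sigma^{-2}$.

### A. Two Inequalities

**Lemma 3.** *For fresh $z$ and any $V,W$,*

$$\mathsf{mse}(x\mid W,V)\ge\mathsf{mse}(x\mid W,z(h))-\frac{2I(x;V\mid W)}{Nh}.$$

*Proof.* We have

$$I(x;z(h)\mid W)-I(x;z(h)\mid W,V)=I(V;z(h)\mid W)\le I(x;V\mid W).$$

By (3), the left side is at least $\frac{Nh}2\big[\mathsf{mse}(x\mid W,z(h))-\mathsf{mse}(x\mid W,V)\big]$. ∎

**Lemma 4.** *For $t\ge0$ and $0<s\le B+2$,*

$$J(M,t)\le J(0,t+s)+\psi(s)+C/\sqrt N .$$

*Proof.* The Gaussian maximum entropy bound, the inequality $\log a\le\lambda a-1-\log\lambda$ with $\lambda=s\sigma^2$, and (3) give

$$J(m+1,v)-J(m,v)\le\frac1{2N}\log\Big(1+\frac{\beta\,\mathsf{mse}(m,v)}{\sigma^2}\Big)\le\frac sM\,\partial_vJ(m,v)+\frac{\psi(s)}M .$$

Let $\bar J(m,v)$ be the average of $J(m,\cdot)$ over $[v,v+h]$. It obeys the same inequality, and $|\partial_v^2\bar J|\le C/h$. Therefore

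$$\bar J(m+1,v)\le\bar J(m,v+s/M)+\frac{\psi(s)}M+\frac C{hM^2}.$$

Iterate, use $|\bar J-J|\le Ch$, and take $h=N^{-1/2}$. ∎

### B. Splitting the Source

Define the *defect* of a source as

$$\sum_{j=0}^L\int_0^{B+1}\mathsf E\,|e(m_j,s)-\mathsf{mse}(m_j,s)|\,ds .$$

**Lemma 5.** *There is a finitely valued function $U$ of $x$, with $H(U)=o(N)$, such that the source conditioned on $U$ has defect at most $N^{-1/32}$ with probability $1-o(1)$.*

*Proof.* Let $\imath(m,s)=\log(dP_{\mathcal D\mid x}/dP_{\mathcal D})$ for $\mathcal D=\mathcal D(m,s)$. With $A$ and $n$ restricted to $m$ rows and $d=x-x'$,

$$\imath=-\log\int\exp\Big(-\frac{\|Ad+n\|^2-\|n\|^2}{2\sigma^2}-\langle b(s),d\rangle-\frac s2\|d\|^2\Big)\,dP(x').$$

Given $x$, the gradients in $n$ and $b(s)$ have expected squared norm at most $CN$, for $s\le B+2$. The gradient in $A$ has expected squared norm at most $CN^2$, and the entries of $A$ have variance $1/M$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\imath\mid x)\le CN$. Also $0\le\mathsf E[\imath\mid x]\le CN$ by convexity of the divergence.

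Put $\tau=N^{-1/8}$. Let $U$ list the numbers $\mathsf E[\imath(m_j,s)\mid x]$, rounded to multiples of $N\tau^2$, for all $j$ and all $s\in\tau\mathbb Z\cap[0,B+2]$. Then $H(U)=O(N^{1/8}\log N)$.

In the rest of this proof, $\imath$, $e$ and the posterior mean $\hat x$ refer to the source conditioned on $U$. Conditioning changes $\imath$ by $\log[P(U\mid\mathcal D)/P(U)]$, whose $L^1$ norm is at most $2H(U)$. So at each grid point, $\imath$ is within $O(N\tau^2)$ in $L^1$ of a function of $U$.

Girsanov's theorem gives the pointwise form of (3), as in [23]:

$$\imath(m,s+\tau)-\imath(m,s)=\frac N2\int_s^{s+\tau}e(m,v)\,dv+\int_s^{s+\tau}\langle x-\hat x_v,db(v)\rangle .$$

The last term is $O(\sqrt{N\tau})$ in $L^2$. Hence the average of $e(m_j,\cdot)$ over a grid interval is within $O(\tau)$ in $L^1$ of a function of $U$.

Let $\delta$ be the decrease of $\mathsf Ee(m_j,\cdot)$ over that interval. For $v,v'$ in it, orthogonality of conditional expectations gives $\mathsf E\|\hat x_v-\hat x_{v'}\|^2\le N\delta$. Thus $\mathsf E|e(m_j,v)-e(m_j,v')|\le C\sqrt\delta$, and

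$$\mathsf E\big|e(m_j,v)-\mathsf E[e(m_j,v)\mid U]\big|=O(\tau+\sqrt\delta).$$

For each $j$, the decreases $\delta$ sum to at most $B_1$. By Cauchy–Schwarz, the mean defect is $O(\sqrt\tau)=O(N^{-1/16})$. Markov's inequality finishes the proof. ∎

### C. Converting Measurements into an AWGN Observation

In the next two lemmas, $\mathcal D=\mathcal D(m,s)$ is split as $(W,G,y')$. Here $(G,y')$ consists of its last $m'\ge1$ rows and measurements, and $W=\mathcal D(m-m',s)$.

**Lemma 6.** *Suppose that $\mathsf E|e(m-m',s)-\mathsf{mse}(m-m',s)|=O(N^{-1/32})$, and put $\Delta=\frac{m'}M\theta(m-m',s)$. One can construct $z'=\sqrt\Delta\,x+\eta$, with $\eta$ standard Gaussian and independent of $(x,W)$, such that the following holds for any variables $R,R'$ defined before the construction:*

$$I(x;z'\mid\mathcal D,R)=o(N),\qquad I(R;z'\mid R')=O(N\log N).$$

*Proof.* Let $\hat x=\mathsf E[x\mid W]$, $v=x-\hat x$ and $e=\|v\|^2/N$. Let $u=v/\|v\|$, or any unit vector if $v=0$. The residual $\rho=y'-G\hat x$ depends on $G$ only through $Gu$. With an independent scalar $g_0\sim\mathcal N(0,1)$, it follows that

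$$g=\sqrt M\,(I-uu^{\mathsf T})\frac{G^{\mathsf T}\rho}{\|\rho\|}+g_0u$$

is standard Gaussian and independent of $(x,W)$. The following vector is a function of $\mathcal D$:

$$\tilde z=\sqrt\Delta\,\hat x+\sqrt M\,\frac{G^{\mathsf T}\rho}{\|\rho\|}=\sqrt\Delta\,x+g+r,$$

where

$$r=\Big(\sqrt M\,\frac{\langle Gu,\rho\rangle}{\|\rho\|}-g_0-\sqrt\Delta\,\|v\|\Big)u .$$

Given $(x,W)$, the vector $\rho$ is white Gaussian with variance $\sigma^2+\beta e$. Given also $\rho$, the vector $\sqrt M\,Gu$ has mean $\sqrt{\beta e}\,\rho/(\sigma^2+\beta e)$ and covariance at most $I$. Hence the first term in the parentheses is within $C$, in $L^2$, of

$$\sqrt{\frac{m'}{M(\sigma^2+\beta e)}}\;\|v\| .$$

The hypothesis now gives $\mathsf E\|r\|^2=O(N^{31/32})$.

Put $\lambda=N^{-1/128}$, take an independent standard Gaussian vector $g'$, and set

$$z'=\sqrt\Delta\,x+\sqrt{1-\lambda^2}\,g+\lambda g' .$$

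Then $z'-\sqrt{1-\lambda^2}\,\tilde z=w+\lambda g'$, where $w$ is independent of $g'$ and $\mathsf E\|w\|^2=O(\lambda^4N)$. Comparing with the reference law $\mathcal N(\sqrt{1-\lambda^2}\,\tilde z,\lambda^2I)$ gives

$$I(x;z'\mid\mathcal D,R)\le\frac{\mathsf E\|w\|^2}{2\lambda^2}=o(N).$$

The maximum entropy bound gives $I(R;z'\mid R')\le\frac N2\log(C/\lambda^2)$. ∎

### D. Information That a Short Statistic Must Lose

**Lemma 7.** *Fix $0<h\le\min(s,1/2)$ and put $k=\lceil h^3N\rceil$. Suppose that*

$$\mathsf{mse}(m,s-h)-\mathsf{mse}(m,s+h)\le\zeta,\qquad \mathsf E|e(m,s)-\mathsf{mse}(m,s)|=o(1).$$

*Then every $V$ with $I(x;V\mid\mathcal D)=o(N)$ satisfies*

$$I(x;\mathcal D\mid W,V)\ge\frac{m'}M\,N\psi(\theta(m,s))-CN\sqrt{\zeta+h}-\frac{I(G;V\mid W)}k-o(N).$$

*Proof.* We may assume $\zeta\le B_1$. Let $X=(x^1,\dots,x^k)$ be conditionally independent samples of $x$ given $(\mathcal D,V)$. Let $\hat x=\mathsf E[x\mid\mathcal D]$, and let $c$ be a rounding of $\hat x$ with $\|c-\hat x\|\le1$ and $H(c)=O(N\log N)$. Conditional independence of the samples, and independence of $G$ and $W$, give

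$$\begin{aligned}k\,I(x;\mathcal D\mid W,V)&\ge I(X;\mathcal D\mid W,V)\ge I(X;G\mid W,V)\\&\ge I(X,c;G)-H(c)-I(G;V\mid W).\end{aligned} \tag{11}$$

Let $\Pi_i$ project onto the span of $\{x^l-c:l<i\}$, and put $v_i=(I-\Pi_i)(x^i-c)$. These vectors are orthogonal. If $G$ were independent of $(X,c)$, the vectors $Gv_i$ would be conditionally independent Gaussians, and

$$\mathsf E\Big[e^{-\sum_i\|Gv_i\|^2/(2\sigma^2)}\,\Big|\,X,c\Big]=\prod_i\Big(1+\frac{\|v_i\|^2}{M\sigma^2}\Big)^{-m'/2}.$$

The variational formula for divergence therefore yields

$$I(X,c;G)\ge\sum_{i=1}^k\mathsf E\Big[\frac{m'}2\log\Big(1+\frac{\|v_i\|^2}{M\sigma^2}\Big)-\frac{\|Gv_i\|^2}{2\sigma^2}\Big]. \tag{12}$$

We next show that $v_i$ is close to $x^i-\hat x$. The pair $(x^i,\mathcal D)$ has the law of $(x,\mathcal D)$. Reveal $V$, the earlier samples, and $\Pi_i(x^i+g)$, where $g$ is an independent standard Gaussian vector. Given $\mathcal D$, these carry at most

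$$o(N)+\tfrac k2\log(1+B_1N/k)$$

nats about $x^i$. They allow the estimate $\hat x+\Pi_i(x^i+g-\hat x)$, whose normalized error is at most

$$\mathsf{mse}(m,s)-\tfrac1N\mathsf E\|\Pi_i(x^i-\hat x)\|^2+\tfrac kN .$$

Comparison with Lemma 3 gives

$$\tfrac1N\mathsf E\|\Pi_i(x^i-\hat x)\|^2\le\zeta+Ch+o(1).$$

Since $\mathsf E\|G\|_{\rm op}^4\le C$, replacing $v_i$ by $x^i-\hat x$ changes each term of (12) by at most $CN\sqrt{\zeta+h}+o(N)$.

After this replacement, the logarithmic term equals

$$\frac{m'}2\log\Big(1+\frac{\beta\,\mathsf{mse}(m,s)}{\sigma^2}\Big)+o(N),$$

by the concentration hypothesis. To bound the quadratic term, put $E^-=\mathsf{mse}(m-1,s)$. Each entry of $Gx$ can be estimated by predicting it from the other data and correcting linearly with its own measurement. The posterior mean does at least as well, so

$$\mathsf E\|G(x-\hat x)\|^2\le m'\,\frac{\sigma^2\beta E^-}{\sigma^2+\beta E^-}.$$

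One measurement carries at most $C$ nats. Lemma 3, applied with $\mathcal D(m-1,s-h)$ and that measurement, gives

$$E^-\le\mathsf{mse}(m,s-h)+o(1)\le\mathsf{mse}(m,s)+\zeta+o(1).$$

Finally, for $E=\mathsf{mse}(m,s)$,

$$\frac12\Big[\log\Big(1+\frac{\beta E}{\sigma^2}\Big)-\frac{\beta E}{\sigma^2+\beta E}\Big]=\beta\,\psi(\theta(m,s)).$$

Insert these estimates into (12) and (11), and divide by $k$. ∎

### E. Sources with Small Defect

**Proposition 1.** *Suppose that the defect is at most $N^{-1/32}$ and $N$ is large. Then there are $s\in(0,B+1]$ and a coupling of $\mathcal Y$ with $z=z(s)$ such that*

$$J(M,0)\ge J(0,s)+\psi(s)-C\varepsilon,\qquad I(x;z\mid\mathcal Y)\le C\varepsilon N,$$

*and every discrete statistic $T$ of $\mathcal Y$ satisfies*

$$I(x;T\mid z)\le C\varepsilon N+\frac{H(T)}{\varepsilon^{57}N}.$$

*Proof.* **Choice of a path.** Put $h=\varepsilon^{19}$ and $w_j=(m_{j-1}-m_j)/M$. For $t\in[\varepsilon,2\varepsilon]$, define

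$$s_0=t,\qquad s_j=s_{j-1}+w_j\,\theta(m_j,s_{j-1}).$$

Because $\theta$ is nondecreasing in its second argument, $s_j(t')-s_j(t)\ge t'-t$ for $t'\ge t$. If $t$ is uniform, each $s_j$ thus has density at most $1/\varepsilon$ on $[\varepsilon,B+1]$.

Consider the following nonnegative quantities:

$$\sum_jw_j\big[\mathsf{mse}(m_j,s_{j-1})-\mathsf{mse}(m_{j-1},s_{j-1})\big], \tag{13}$$

$$\sum_j\big[\mathsf{mse}(m_{j-1},s_{j-1}-h)-\mathsf{mse}(m_{j-1},s_{j-1}+h)\big], \tag{14}$$

$$\mathsf{mse}(M,t-\varepsilon^2)-\mathsf{mse}(M,t). \tag{15}$$

By the density bound and telescoping, their means are at most $C\varepsilon^3$, $C\varepsilon^{14}$ and $C\varepsilon$, respectively. The sum of $\mathsf E|e-\mathsf{mse}|$ over the points $(m_j,s_{j-1})$ and $(m_{j-1},s_{j-1})$ has mean $O(N^{-1/32})$. Fix $t$ for which all four quantities are at most five times their means. Put $s=s_L$ and

$$\bar s=s-t=\sum_jw_j\,\theta(m_j,s_{j-1}).$$

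**The coupling.** Start with $\mathcal D_0=(\mathcal Y,z(t))$, where $z(t)$ is fresh. At step $j$, apply Lemma 6 to the last $m_{j-1}-m_j$ remaining rows, obtaining $z'_j$. Discard these rows and set

$$z(s_j)=z(s_{j-1})+\sqrt{s_j-s_{j-1}}\;z_j' .$$

By induction, the resulting data $\mathcal D_j$ have exactly the joint law with $x$ of $\mathcal D(m_j,s_j)$. The final output is $z=z(s)$. Lemma 6 and the chain rule give

$$I(x;z_1',\dots,z_L'\mid\mathcal D_0)=o(N). \tag{16}$$

Together with (3), this proves $I(x;z\mid\mathcal Y)\le C\varepsilon N$.

**Information lost along the path.** Let $W_j$ be $\mathcal D_{j-1}$ without the rows discarded at step $j$. Expanding $I(x;\mathcal D_{j-1},z_j')$ in two ways gives

$$NJ(m_{j-1},s_{j-1})+o(N)=NJ(m_j,s_j)+I(x;\mathcal D_{j-1}\mid W_j,z_j').$$

Apply Lemma 7 with $V=z_j'$ and $\zeta=C\varepsilon^{14}$, and sum over $j$. The errors total at most $CL\varepsilon^7N+o(N)\le C\varepsilon^3N$. By (13), replacing $\theta(m_{j-1},s_{j-1})$ by $\theta(m_j,s_{j-1})$ costs another $C\varepsilon^3N$. Convexity of $\psi$ now gives

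$$J(M,t)\ge J(0,s)+\psi(\bar s)-C\varepsilon^3 . \tag{17}$$

Since $t\le2\varepsilon$, this proves the first assertion.

**The initial error.** Lemma 4 gives

$$J(M,t-\varepsilon^2)\le J(0,s)+\psi(\bar s+\varepsilon^2)+o(1).$$

Subtract this from (17) and use (3). Since $\psi'(\bar s)=-(1/\bar s-\sigma^2)/(2\beta)$, we obtain

$$\mathsf{mse}(M,t-\varepsilon^2)\ge\frac{1/\bar s-\sigma^2}\beta-C\varepsilon .$$

By (15), $\theta(M,t)\le\bar s+C\varepsilon$. The function $\psi$ is decreasing and Lipschitz on $[1/C,\sigma^{-2}]$, so

$$\psi(\theta(M,t))\ge\psi(\bar s)-C\varepsilon . \tag{18}$$

**Sufficiency.** Apply Lemma 7 once more, now to $\mathcal D_0$, with

$$G=A,\qquad W=z(t),\qquad V=(z_1',\dots,z_L',T).$$

By (16), $I(x;V\mid\mathcal D_0)=o(N)$. By Lemma 6, $I(A;V\mid W)\le H(T)+O(N\log N)$. Using (18) and then Lemma 4,

$$\begin{aligned}I(x;z,T)&\le I(x;\mathcal D_0,V)-I(x;\mathcal D_0\mid W,V)\\&\le NJ(M,t)-N\psi(\bar s)+C\varepsilon N+H(T)/k\\&\le NJ(0,s)+C\varepsilon N+H(T)/k .\end{aligned}$$

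Subtract $I(x;z)=NJ(0,s)$ and recall that $k\ge\varepsilon^{57}N$. ∎

### F. General Sources

Let the source satisfy (2). Apply Lemma 5 to its restriction to the ball $\|x\|^2\le B_1N$, and give $U$ one further value outside the ball. On each cell of small defect, use the SNR and the coupling of Proposition 1. On the remaining cells, use $s=\sigma^{-2}$ and a fresh $z$. This defines $s(x)$ and the coupling, and $H(s(x))\le H(U)=o(N)$.

On any cell $u$, both $\mathcal Y$ and $z(\sigma^{-2})$ carry at most $\mathsf E[\|x\|^2\mid u]/(2\sigma^2)$ nats. By (2), the remaining cells therefore contribute at most $N(B^2/B_1+o(1))$ to each information quantity below. Put

$$\varepsilon'=C\varepsilon+B^2/B_1+o(1).$$

Average Proposition 1 over the cells. Removing the conditioning on $U$ costs at most $H(U)$, so (6) and (7) hold with tolerance $\varepsilon'$ and $C_0=\varepsilon^{-57}$. By (4), we also get

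$$\tfrac1NI(x;\mathcal Y)\ge\mathsf EF_x(s(x))-\varepsilon' . \tag{19}$$

It remains to prove the opposite bound. Inside the ball, convexity of the divergence gives $F_x^*\le I_x(\sigma^{-2})\le C$. The infimum defining $F_x^*$ may therefore be restricted to $[1/C,\sigma^{-2}]$. As $I_x$ is nondecreasing and $\psi$ is Lipschitz there, a fixed finite grid contains, for each such $x$, a point where $F_x\le F_x^*+\varepsilon$.

Partition the ball according to the first such grid point, and keep its complement as one more cell. Apply Lemma 4 with $t=0$ on each cell inside the ball, and use the lower bound in (4) cell by cell. The partition has bounded entropy, so

$$\tfrac1NI(x;\mathcal Y)\le\mathsf EF_x^*+\varepsilon' . \tag{20}$$

Since $F_x(s(x))\ge F_x^*$, inequalities (19) and (20) prove (5) with tolerance $2\varepsilon'$. Choose first $B_1$ large, then $\varepsilon$ small, and then $N$ large. ∎
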